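\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\piref}{\pi^{\mathsf{ref}}}
\newcommand{\pihat}{\hat{\pi}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\risk}{\mathfrak{R}}

\title{A Short Proof of the Minimax Rates for Offline\\
Multi-Armed Bandits with KL Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

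\begin{abstract}
For offline bandits with Kullback--Leibler (KL) regularization,
\citet{ji2026optimal} showed that the minimax suboptimality is
$\tilde\Theta(\eta SAC^*/n)$ under large regularization and
$\tilde\Theta(\sqrt{SAC^*/n})$ under small regularization. Here $S$ and $A$
count contexts and arms, $C^*$ bounds the concentrability of the optimal policy,
$\eta^{-1}$ is the regularization strength, and $n$ is the sample size. We give
a short, self-contained proof of this theorem. Both lower bounds come from one
family of instances with paired arms, on which the Bayes-optimal policy is
explicit. They reduce to convexity and a single moment generating function, with
no packing, testing inequality, change of measure or counting argument. Both
upper bounds come from one pointwise comparison of Gibbs policies. The proof
covers the whole parameter range of the original statements, and it removes a
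factor $\log A$ from the fast-rate lower bound.
\end{abstract}

\section{Introduction}

A policy learned from logged data is often penalized by its KL divergence from a
reference policy. When the penalty is part of the performance metric, its
curvature can improve the rate of learning from $n^{-1/2}$ to $n^{-1}$, and
pessimism attains the faster rate under single-policy concentrability
\citep{zhao2026towards}. For multi-armed contextual bandits,
\citet{ji2026optimal} determined both rates up to logarithmic factors. Their
characterization consists of an upper bound for the algorithm KL-PCB and one
lower bound for each regime.

Most of the work lies in the lower bounds, and specifically in their dependence
on $A$. Losses add over contexts, but they do not add over the arms of one
context, because a weakly regularized learner can move its mass to the arm it
trusts most. \citet{ji2026optimal} therefore use a coding construction in one
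regime and a counting argument for bandits with multiple optima in the other.
This raises the following question.
\begin{center}
\emph{Can one elementary calculation give the lower bounds in both regimes?}
\end{center}
We show that it can. Instead of reducing learning to testing, we compute the
best policy under a product prior and evaluate its loss. The contributions are
as follows.
\begin{itemize}
\item We derive both lower bounds from one family of instances, for all
$A\ge3$ at once. The fast rate follows from bounding the \emph{average} of
certain absolute posterior means, and the slow rate from bounding their
\emph{maximum}. The same maximal inequality does both jobs.
\item We prove both upper bounds for KL-PCB from a few-line lemma, based on a
pointwise inequality that appears in \citet{hao2026fast}. The only results that
the whole proof quotes are the textbook sub-Gaussian and binomial tail bounds.
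\item As a by-product, the fast-rate lower bound improves by a factor $\log A$.
A separate short argument shows that the improved bound is sharp up to an
absolute constant.
\end{itemize}
Table~\ref{tab:compare} compares the ingredients of the two proofs.

\begin{table}[t]
\centering\small
\caption{Ingredients of the original proof and of the present one.}
\label{tab:compare}
\vspace{1ex}
\begin{tabular}{p{0.14\textwidth}p{0.46\textwidth}p{0.30\textwidth}}
\toprule
Result & \citet{ji2026optimal} & This work\\
\midrule
Upper bounds &
Mean-value and moment lemmas quoted from \citet{zhao2026towards}; a second
decomposition for the slow rate &
One pointwise inequality (Lemma~\ref{lem:pess})\\[3pt]
Fast-rate lower bound &
Two nested Gilbert--Varshamov codes, Bertrand's postulate, pairwise separation,
Fano's inequality; a quoted lower bound for $A\le64$ &
Explicit Bayes risk, convexity, and a maximal inequality
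(Appendix~\ref{app:lower})\\[3pt]
Slow-rate lower bound &
A second family, truncated change of measure, Freedman's inequality, perfect
matchings, data processing; a quoted lower bound for $A\le6$ &
The same family and the same three steps\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$ and $x\vee y=\max\{x,y\}$. Logarithms are natural.
The symbols $\gtrsim$ and $\asymp$ hide absolute constants, and
$\tilde O,\tilde\Theta$ also hide logarithmic factors. Given a context
distribution $\rho$ and a policy $\pi$, we write $\E_\pi[f]$ for the mean of
$f(s,a)$ under $s\sim\rho$ and $a\sim\pi(\cdot|s)$.

\section{Related Work}

\paragraph{Pessimism under KL Regularization.}
KL-PCB is due to \citet{zhao2026towards}, who bound its suboptimality by the
squared reward error under the optimal policy. Its tabular form is from
\citet{ji2026optimal}. The comparison of Gibbs policies in
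Lemma~\ref{lem:pess} is used for offline Q-learning by
\citet[Eq.~(42)]{hao2026fast}, and the concentration step is standard
\citep{rashidinejad2021bridging,xie2021policy}. Our proof of the KL-PCB bound
only assembles these known ideas.

\paragraph{Lower Bounds for KL-Regularized Problems.}
Placing most of the reference mass on a poor arm, in order to produce the factor
$C^*$, is a device of \citet{zhao2026towards} and \citet{ji2026optimal}. The
latter also observed that the slow rate calls for instances in which a constant
fraction of the arms is optimal. Our instances keep both features. For Markov
decision processes with a generative model, \citet{liu2026sharp} treats both
regimes together through a $\log\cosh$ bound at a state with two actions,
followed by Assouad's lemma. The same function appears below. The additional
issue here is that many pairs of arms compete within one context, so that their
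two-point bounds cannot be summed.

\paragraph{Bayesian Arguments and Multiple Optima.}
Bounding minimax risk by Bayes risk is classical, as is the use of paired
perturbations to keep a normalizing constant fixed
\citep[e.g.,][]{paninski2008}. A smooth prior is combined with a curvature
estimate to bound online KL-regularized regret in \citet{tradeoff2026}. For
unregularized offline bandits, \citet{di2027decision} study posterior Jensen
gaps of the optimal value and find the sharp rate with multiple optimal arms.
Our bound \eqref{eq:bayes} is a gap of this kind for the regularized value. The
online problem with multiple optima is treated through a change of measure by
\citet{ji2026multiple}. We neither use nor reprove these results, or the side
result of \citet{ji2026optimal} on unregularized bandits.

\section{Preliminaries}

An instance has finite sets $\cS$ and $\cA$ of sizes $S$ and $A$, a context
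distribution $\rho$, a known reference policy $\piref$, and an unknown mean
reward $r:\cS\times\cA\to[0,1]$. The dataset $\cD=\{(s_i,a_i,y_i)\}_{i=1}^n$
consists of i.i.d.\ triples with $s_i\sim\rho$, $a_i\sim\piref(\cdot|s_i)$ and
$y_i=r(s_i,a_i)+\varepsilon_i$. The noise satisfies
$\E[e^{\lambda\varepsilon_i}\mid s_i,a_i]\le e^{\lambda^2/2}$ for all real
$\lambda$.

Fix $\eta>0$. For any $g:\cS\times\cA\to\mathbb R$, define
\[
J_g(\pi)=\E_\pi\Big[g-\frac1\eta\log\frac{\pi}{\piref}\Big],\qquad
Z_g(s)=\sum_a\piref(a|s)e^{\eta g(s,a)},\qquad
\pi_g(a|s)=\frac{\piref(a|s)e^{\eta g(s,a)}}{Z_g(s)}.
\]
Substituting $\eta g=\log(\pi_g/\piref)+\log Z_g$ gives the Gibbs identity
\begin{equation}\label{eq:gibbs}
\eta J_g(\pi)=\E_{s\sim\rho}\big[\log Z_g(s)
-\KL\big(\pi(\cdot|s)\,\|\,\pi_g(\cdot|s)\big)\big].
\end{equation}
Hence $\pi_g$ maximizes $J_g$, with value $\eta^{-1}\E_{s\sim\rho}\log Z_g(s)$.
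The optimal policy is $\pi^*=\pi_r$, and the loss of a policy is
$\subopt(\pi)=J_r(\pi^*)-J_r(\pi)\in[0,\infty]$.

\paragraph{Concentrability.}
For fixed $S,A,\eta$, let $\mathrm{MAB}(C^*)$ be the class of instances with
$\pi^*(a|s)\le C^*\piref(a|s)$ for all $(s,a)$. All rates are expressed through
\[
\kappa=\frac{SAC^*}{n}.
\]

\paragraph{Minimax Risk.}
Taking the infimum over all algorithms, possibly randomized, we set
\[
\risk=\inf_{\mathtt{Alg}}\ \sup_{\mathrm{MAB}(C^*)}
\E\big[\subopt(\mathtt{Alg}(\cD))\big].
\]

\section{Algorithm and Suboptimality Analysis}\label{sec:upper}

Fix $\delta\in(0,1)$ and put $\ell=\log(2SA/\delta)$. Let $N(s,a)$ be the number
of samples at $(s,a)$, let $\bar r(s,a)$ be their average reward, and let
$b(s,a)=\sqrt{4\ell/N(s,a)}$. If $N(s,a)=0$, set $\bar r(s,a)=0$ and $b(s,a)=1$.
KL-PCB returns
\[
\pihat=\pi_{\hat r},\qquad\text{where }\hat r=\bar r-b.
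\]
Both of its rates come from the following deterministic fact.

\begin{lemma}\label{lem:pess}
If $d=r-g$ is nonnegative, then
$\subopt(\pi_g)\le\E_{\pi^*}[\min\{\eta d^2,d\}]$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $\eta>0$, $n\ge1$ and instance in $\mathrm{MAB}(C^*)$, KL-PCB
satisfies, with probability at least $1-\delta$,
\[
\subopt(\pihat)\le\min\big\{128\,\ell^2\eta\kappa,\ 12\,\ell\sqrt\kappa\big\}.
\]
\end{theorem}

The two terms are the two upper bounds of \citet[Section~4]{ji2026optimal}. The
proofs are in Appendix~\ref{app:upper}, which also notes how to pass to a bound
in expectation.

\section{Hardness Results}\label{sec:lower}

Throughout this section, $S\ge1$, $A\ge3$, $n\ge1$, $\eta>0$ and
$2\le C^*\le2e^{\eta/2}$. The first theorem gives the rate under large
regularization, and the second gives the rate under small regularization. They
are proved together in Appendix~\ref{app:lower}.

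\begin{theorem}\label{thm:fast}
The minimax risk satisfies $\risk\ge2^{-12}\min\{\eta\kappa,\ \eta,\ 1/\eta\}$.
\end{theorem}

\begin{theorem}\label{thm:slow}
Let $\tau=\min\{\sqrt{\kappa/\log A},\ 1/\log A\}$. Then
$\risk\ge2^{-12}\min\{\eta\tau^2,\ \tau\}$.
\end{theorem}

\begin{remark}[Recovering the Original Statements]
Theorem~5.1 of \citet{ji2026optimal} assumes $\eta>4\log2$,
$2<C^*\le e^{\eta/4}$, and large regularization. The remark following their
theorems specifies the last condition as $n\ge c_1\eta^2SAC^*/\log A$ for an
absolute constant $c_1>0$. In this range $\eta\ge1/\eta\ge c_1\eta\kappa/\log A$.
Whatever the value of $c_1$, Theorem~\ref{thm:fast} thus gives their conclusion
\[
\risk\ge2^{-12}\min\{1,c_1\}\,\frac{\eta SAC^*}{n\log A}.
\]
Their Theorem~5.2 assumes $4<C^*\le e^{\eta/2}$ and
$10SAC^*\log A\le n\le\eta^2SAC^*/(3456\log A)$. The lower limit on $n$ gives
$\tau=\sqrt{\kappa/\log A}$, and the upper limit then gives $\eta\tau\ge1$. So
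Theorem~\ref{thm:slow} gives their conclusion
\[
\risk\ge2^{-12}\sqrt{\frac{SAC^*}{n\log A}}.
\]
No separate argument is needed between the two regimes, since
Theorem~\ref{thm:fast} gives $\risk\gtrsim1/\eta$ whenever $\eta\ge1$ and
$\eta^2\kappa\gtrsim1$.
\end{remark}

For $n\ge(1\vee\eta^2)SAC^*$, the bound in Theorem~\ref{thm:fast} is a constant
times $\eta\kappa$, with no logarithm. The next result shows that this is the
exact order. It is not needed for the theorems above.

\begin{proposition}\label{prop:sharp}
We always have $\risk\le4\eta\kappa$. Consequently, $\risk\asymp\eta SAC^*/n$
whenever $n\ge(1\vee\eta^2)SAC^*$.
\end{proposition}

\section{Proof Overview of Hardness Results}

In each context we group the arms into about $A/2$ pairs with rewards
$1/2\pm\Delta$. An independent fair sign decides which arm of each pair is
better. Exactly half of the paired arms are then optimal, whatever the signs.
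As a result, the optimal value does not depend on the signs, and every sign
pattern meets the concentrability constraint.

The objective is affine in the reward. Given the data, the best policy is
therefore the Gibbs policy of the posterior mean reward, and its value is an
explicit function of the posterior means $u_j\in[-1,1]$ of the signs. By
convexity, its posterior expected loss in one context is at least a constant
times each of
\[
\big(1-\operatorname{avg}_j|u_j|\big)\min\{\eta\Delta^2,1/\eta\}
\qquad\text{and}\qquad
\big(1-\max_j|u_j|\big)\min\{\eta\Delta^2,\Delta\}.
\]

Under Gaussian noise, $u_j=\tanh L_j$ for a sum $L_j$ of i.i.d.\ terms. Each
pair receives about $1/\kappa$ samples, so $L_j$ has size about
$\Delta/\sqrt\kappa$. The average of the $|u_j|$ stays away from $1$ up to
$\Delta\asymp\sqrt\kappa$, and their maximum does so up to
$\Delta\asymp\sqrt{\kappa/\log A}$. These two choices give the two theorems.

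\section{Conclusion and Future Work}

The minimax rates of \citet{ji2026optimal} follow from the Gibbs identity,
applied to a pessimistic reward for the upper bounds and to a posterior mean
reward for the lower bounds. Under large regularization, this approach determines
the risk up to an absolute constant. Under small regularization, a logarithmic
gap remains between Theorems~\ref{thm:upper} and~\ref{thm:slow}, and we leave it
open.

\appendix

\section{Proof of the Results in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:pess}]
For any $g$, we have $J_r(\pi)=J_g(\pi)+\E_\pi[d]$ and $J_g(\pi^*)\le J_g(\pi_g)$.
Hence
\begin{equation}\label{eq:basic}
\subopt(\pi_g)\le\E_{\pi^*}[d]-\E_{\pi_g}[d].
\end{equation}
If $d\ge0$, then $Z_g\le Z_r$, so $\pi_g\ge\pi^*e^{-\eta d}$ pointwise. The
right side of \eqref{eq:basic} is then at most $\E_{\pi^*}[d(1-e^{-\eta d})]$,
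and $1-e^{-\eta d}\le\min\{\eta d,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mu(s,a)=\rho(s)\piref(a|s)$, and note that $\ell\ge\log2$. At a fixed
$(s,a)$, each of the inequalities
\[
|\bar r-r|\le b,\qquad\frac{\mu}{N\vee1}\le\frac{8\ell}{n}
\]
fails with probability at most $e^{-\ell}$. Indeed, the first is trivial if
$N=0$. Otherwise, given all the $(s_i,a_i)$, it fails with probability at most
$2e^{-2\ell}\le e^{-\ell}$ by Lemma~\ref{lem:tails}(i). The second is trivial if
$n\mu\le8\ell$. Otherwise it follows from $N>n\mu/2$, which fails with
probability at most $e^{-\ell}$ by Lemma~\ref{lem:tails}(ii).

Thus, with probability at least $1-2SAe^{-\ell}=1-\delta$, both inequalities
hold at every $(s,a)$. Then $d=r-\hat r$ satisfies $0\le d\le2b$, and
\[
\E_{\pi^*}[d^2]\le C^*\sum_{s,a}\mu(s,a)\,\frac{16\ell}{N(s,a)\vee1}
\le128\,\ell^2\kappa .
\]
Now apply Lemma~\ref{lem:pess}, using
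$\E_{\pi^*}[d]\le(\E_{\pi^*}[d^2])^{1/2}$ for the second term.
\end{proof}

\begin{remark}
For a bound in expectation, clip $\hat r$ to $[0,1]$. This preserves
$0\le d\le2b$ on the event above, and \eqref{eq:basic} bounds the loss by $2$
off that event. Taking $\delta=\min\{1/2,\eta\kappa,\sqrt\kappa\}$ gives
$\risk=\tilde O(\min\{\eta\kappa,\sqrt\kappa\})$.
\end{remark}

\section{Proof of the Theorems in Section~\ref{sec:lower}}\label{app:lower}

\paragraph{Hard Instances.}
Let $m=\lfloor(A-1)/2\rfloor$, so that $A/4\le m\le A/2$. Label $2m$ of the arms
$\pm1,\dots,\pm m$, and call the remaining one or two arms \emph{idle}. Take
$\rho$ uniform and the noise standard Gaussian. Set $\piref(\pm j|s)=1/(mC^*)$,
and let the idle arms share the remaining mass $1-2/C^*$ equally.

Let $\Delta\in(0,1/2]$, to be chosen in Step~3, and put $t=\eta\Delta$. For
$u\in[-1,1]^{\cS\times[m]}$, define $r_u(s,\pm j)=1/2\pm\Delta u_{sj}$, and let
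$r_u=0$ on idle arms. Then $r_u$ takes values in $[0,1]$, and
\begin{equation}\label{eq:Z}
Z_{r_u}(s)=\frac{2e^{\eta/2}}{C^*}\Big(w+\frac1m\sum_{j=1}^m\cosh(tu_{sj})\Big),
\qquad w=\Big(\frac{C^*}{2}-1\Big)e^{-\eta/2}\in[0,1].
\end{equation}
For $\theta\in\{\pm1\}^{\cS\times[m]}$, the first bracket in \eqref{eq:Z} equals
$w+\cosh t$. Therefore
$e^{\eta r_\theta}/Z_{r_\theta}\le C^*e^t/(2\cosh t)\le C^*$, and the instance
with reward $r_\theta$ belongs to $\mathrm{MAB}(C^*)$.

\paragraph{Step 1: The Bayes Risk.}
Draw $\theta$ uniformly from $\{\pm1\}^{\cS\times[m]}$, draw $\cD$ from the
instance $r_\theta$, and from now on let $u=\E[\theta\mid\cD]$. Let $\pihat$ be
the output of any algorithm. It is independent of $\theta$ given $\cD$, and
$J_{r_\theta}(\pi)$ is affine in $\theta$. So \eqref{eq:gibbs} gives
\[
\E[J_{r_\theta}(\pihat)\mid\cD,\pihat]=J_{r_u}(\pihat)
\le\frac1{\eta S}\sum_s\log Z_{r_u}(s).
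\]
Subtract this from the optimal value $(\eta S)^{-1}\sum_s\log Z_{r_\theta}(s)$,
which does not depend on $\theta$, and take expectations. Since the worst case
is at least the average, \eqref{eq:Z} yields
\begin{equation}\label{eq:bayes}
\risk\ge\frac1{\eta S}\sum_s\E[G_s],\qquad
G_s=\log\frac{1+\cosh t}{1+\frac1m\sum_j\cosh(tu_{sj})}.
\end{equation}
Here we replaced $w$ by $1$, which is allowed because $(w+x)/(w+y)$ is
nonincreasing in $w\ge0$ when $x\ge y>0$.

\paragraph{Step 2: Convexity.}
We have $\log x\ge1-1/x$ and $\cosh(tu_{sj})\le1+|u_{sj}|(\cosh t-1)$. Together
with $(\cosh t-1)/(\cosh t+1)=\tanh^2(t/2)$, these give
\begin{equation}\label{eq:avg}
G_s\ge\Big(1-\frac1m\sum_j|u_{sj}|\Big)\tanh^2(t/2).
\end{equation}
Next, $h(x)=\log\frac{1+\cosh x}{2}=2\log\cosh(x/2)$ is convex with $h(0)=0$.
Bounding the average in $G_s$ by its largest term gives
\begin{equation}\label{eq:max}
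G_s\ge h(t)-h\Big(t\max_j|u_{sj}|\Big)\ge\Big(1-\max_j|u_{sj}|\Big)h(t).
\end{equation}

\paragraph{Step 3: The Posterior Means.}
For $k\in[m]$, put $\lambda=4\log(2k)>2$ and choose
\[
\Delta=\Delta_k:=\min\Big\{\frac1\lambda,\ \frac18\sqrt{\frac\kappa\lambda}\Big\}
<\frac12 .
\]
We claim that for every context $s$ and every $I\subseteq[m]$ of size $k$,
\begin{equation}\label{eq:post}
\E\max_{j\in I}|u_{sj}|\le\frac12 .
\end{equation}
Let $x_i^{sj}=\pm1$ if $(s_i,a_i)=(s,\pm j)$, and $x_i^{sj}=0$ otherwise. Set
$L_{sj}=\Delta\sum_ix_i^{sj}(y_i-1/2)$. Because $\theta_{sj}^2=1$, the Gaussian
likelihood is proportional, as a function of $\theta$, to
$\exp(\sum_{s,j}\theta_{sj}L_{sj})$. The posterior is thus a product measure with
$u_{sj}=\tanh L_{sj}$. In particular, $|u_{sj}|\le|L_{sj}|$.

Given $\theta$, the variable $L_{sj}$ is a sum of $n$ i.i.d.\ terms. With
probability $p=2/(SmC^*)$ a term is drawn from
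$\mathcal N(\theta_{sj}\Delta^2,\Delta^2)$, and otherwise it is zero. Since
$m\ge A/4$, we have $np\le8/\kappa$. Hence, for either sign,
\[
\E e^{\pm\lambda L_{sj}}
\le\Big(1+p\big(e^{\lambda\Delta^2+\lambda^2\Delta^2/2}-1\big)\Big)^n
\le e^{2np\lambda^2\Delta^2}\le e^{\lambda/4}.
\]
The middle step uses
$\lambda\Delta^2+\lambda^2\Delta^2/2\le\lambda^2\Delta^2\le1$ and $e^x-1\le2x$ on
$[0,1]$. The last step uses $\Delta^2\le\kappa/(64\lambda)$. By Jensen's
inequality,
\[
\exp\Big(\lambda\,\E\max_{j\in I}|L_{sj}|\Big)
\le\sum_{j\in I}\E\big[e^{\lambda L_{sj}}+e^{-\lambda L_{sj}}\big]
\le2k\,e^{\lambda/4}=e^{\lambda/2},
\]
which proves \eqref{eq:post}.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Take $k=1$, so that $\E|u_{sj}|\le1/2$ for all $s,j$, and
$\Delta_1\ge\min\{1,\sqrt\kappa\}/16$. By \eqref{eq:bayes}, \eqref{eq:avg} and
Lemma~\ref{lem:hyp},
\[
\risk\ge\frac1{2\eta}\tanh^2\frac{\eta\Delta_1}{2}
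\ge\frac{9}{32\cdot32^2}\min\{\eta\kappa,\eta,1/\eta\}
\ge2^{-12}\min\{\eta\kappa,\eta,1/\eta\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Take $k=m$, so that $\E\max_j|u_{sj}|\le1/2$ for all $s$. Since $2m\le A$, we
have $\Delta_m\ge\tau/16$. By \eqref{eq:bayes}, \eqref{eq:max} and
Lemma~\ref{lem:hyp},
\[
\risk\ge\frac1\eta\log\cosh\frac{\eta\Delta_m}{2}
\ge\frac{3}{8\cdot32^2}\min\{\eta\tau^2,\tau\}
\ge2^{-12}\min\{\eta\tau^2,\tau\}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

Let $g=\bar r-\eta/N$ where $N\ge1$, let $g=0$ where $N=0$, and put $d=r-g$.
Apply \eqref{eq:gibbs} to the reward $r-2d$, and use
$\log(Z_{r-2d}/Z_r)\le Z_{r-2d}/Z_r-1$. This gives
\[
J_r(\pi_g)-2\E_{\pi_g}[d]=J_{r-2d}(\pi_g)
\le J_r(\pi^*)+\eta^{-1}\E_{\pi^*}[e^{-2\eta d}-1].
\]
Adding twice \eqref{eq:basic}, which holds for $d$ of any sign, we obtain
\[
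\subopt(\pi_g)\le\eta^{-1}\E_{\pi^*}[F],\qquad F=e^{-2\eta d}-1+2\eta d.
\]
Fix $(s,a)$ and condition on all the $(s_i,a_i)$. If $N\ge1$, then $d$ has mean
$\eta/N$, and sub-Gaussianity shows that $e^{-2\eta d}$ has mean at most $1$. If
$N=0$, then $d\in[0,1]$, so $F\le2\eta^2d^2\le2\eta^2$. In both cases the
conditional mean of $F$ is at most $4\eta^2/(N+1)$. When
$\mu=\rho(s)\piref(a|s)$ is positive,
\[
\E\frac1{N+1}=\int_0^1(1-\mu+\mu x)^n\,dx\le\frac1{n\mu}.
\]
Summing over $(s,a)$ with weights $\rho(s)\pi^*(a|s)\le C^*\mu$ gives
$\E[\subopt(\pi_g)]\le4\eta\kappa$. The matching lower bound is
Theorem~\ref{thm:fast}. \qed

\section{Auxiliary Lemmas}

The following tail bounds are textbook facts
\citep[see, e.g.,][]{lattimore2020bandit}. Only Theorem~\ref{thm:upper} uses
them.

\begin{lemma}\label{lem:tails}
(i) If $\bar\varepsilon$ is the average of $N$ independent $1$-sub-Gaussian
variables, then $\PP(|\bar\varepsilon|>x)\le2e^{-Nx^2/2}$ for all $x\ge0$.
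(ii) If $N\sim\mathsf{Bin}(n,\mu)$, then $\PP(N\le n\mu/2)\le e^{-n\mu/8}$.
\end{lemma}

\begin{lemma}\label{lem:hyp}
For $x\ge0$, we have $\tanh x\ge\frac34\min\{x,1\}$ and
$\log\cosh x\ge\frac38\min\{x^2,x\}$.
\end{lemma}

\begin{proof}
On $[0,\infty)$, the function $\tanh$ is increasing and concave, with
$\tanh0=0$ and $\tanh1>3/4$. This gives the first bound, and integrating it
gives the second.
\end{proof}

\end{document}
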